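# Consensus and Optimality at the Optimal Rate with One Stored Vector in Decentralized Nonconvex Optimization with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Wang proved that their algorithm MILE reaches both consensus and stationarity on smooth nonconvex problems with $\tau$ local updates per communication round. Each agent transmits one vector and stores two. After $K$ rounds on a network with spectral gap $\delta$, the leading term of their bound is of order at least $\tau^4/(\delta^{3/2}K)$. We prove the same two guarantees at the optimal rate $O(1/(\sqrt\delta K))$, while each agent transmits one vector and stores only **one**. The result holds on every connected network of at least six agents, covers all iterates, and needs no uniform bound on data heterogeneity. The algorithm is local gradient descent with a predetermined schedule of stepsizes and mixing weights. Under this schedule, the small differences between the models of nearby agents carry the drift correction and the momentum that other methods store separately. With stochastic gradients, the algorithm has linear speedup and is optimal up to one logarithmic factor. We also show that no tuning of MILE attains this rate.

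## I. Introduction

In decentralized optimization, agents minimize the average of their private objectives by exchanging messages with their neighbors. When the model is large, both the number of communication rounds and the number of model-sized vectors per agent matter. Gradient descent with local updates [10] stores only the model, but heterogeneous objectives bias it. K-GT [3], LED [2], MILE [1] and LPDVR [4] remove the bias by keeping additional state. Theorems 1 and 2 of [1] bound both the gradient norm and the consensus error of MILE, averaged over all iterations. Two limitations remain.

- **Dependence on the network.** The bounds for these four methods scale as $1/\delta$ or worse, whereas the lower bound scales as $1/\sqrt\delta$ [5]–[7]. The usual remedies are Chebyshev gossip [7], [8] and momentum [5], [17], which use further stored vectors.

- **The second stored vector.** No linear, time-invariant method with identical agents and one stored vector converges exactly [9]. One can instead average almost exactly after each gradient step. This costs a logarithm of the accuracy [6], [11], or a number of rounds proportional to the diameter [5], per step.

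We remove both limitations with one algorithm, SOLO (single-vector optimization with local updates). The **contributions** are as follows.

- **Optimal rate with minimal memory.** SOLO reaches consensus and stationarity at the rate $O(1/(\sqrt\delta K))$, with a constant independent of $\tau$ and of the number of agents (Theorem 1). This order was already attainable with more memory. To our knowledge, no earlier one-vector method had an $O(1/K)$ rate independent of the network size, with any dependence on $\delta$.

- **A general memory reduction.** The same construction runs any linear method with a bounded number of stored vectors on agents that store one (Proposition 1).

- **Stochastic gradients.** The bound gains linear speedup in the numbers of agents and local updates (Theorem 2).

- **Separation from MILE.** On rings, every constant stepsize that preserves the consensus guarantee of MILE leaves a worst-case error of order at least $\min\{1,\tau/(\delta K)\}$ (Proposition 2).

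## II. Preliminaries

### A. Notations

An *array* is a matrix $Y=[y_1,\dots,y_N]\in\mathbb R^{n\times N}$. We identify a vector with the array whose columns all equal it, and write
$$\bar Y=\frac1N\sum_i y_i,\qquad Y^\perp=Y-\bar Y,\qquad |Y|^2=\frac1N\sum_i\mathbb E\|y_i\|^2 .$$
We also write $\nabla F(Y)=[\nabla f_1(y_1),\dots,\nabla f_N(y_N)]$. For a sequence of arrays or numbers, $\|Y\|_E^2=\sum_{e=0}^{E-1}|Y(e)|^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### B. Problem Settings

The agents are the vertices of a connected undirected graph with $N\ge6$ vertices. They minimize $f=\frac1N\sum_if_i$ over $\mathbb R^n$. The first three assumptions are those of [1].

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ attains its minimum $f^*$.

**Assumption 3.** The matrix $W=[w_{ij}]$ is symmetric, $W\mathbf 1=\mathbf 1$, and $w_{ij}=0$ for distinct nonadjacent $i,j$. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.

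We treat exact gradients as the case $\sigma=0$ of the next assumption.

**Assumption 4.** Given the past, the stochastic gradients drawn at an iteration are unbiased, independent across agents, and of variance at most $\sigma^2$.

The initial array $X(0)$ is deterministic and arbitrary. Let $\Delta>0$ be an upper bound on $f(\bar X(0))-f^*$, and put
$$\delta=\min\{1-\lambda_2,1\},\qquad G=|\nabla F(\bar X(0))|,\qquad H=|X(0)^\perp| .$$

Our algorithm has the form of local gradient descent:
$$x_i(t+1)=\sum_j\widetilde w_{ij}(t)\bigl(x_j(t)-\gamma_j(t)\nabla f_j(x_j(t))\bigr).\tag{1}$$
Here $[\widetilde w_{ij}(t)]$ is a real matrix that respects the graph and equals the identity unless $\tau$ divides $t$. Each agent therefore stores one vector and sends at most one per round. As in [1], gradients and incoming messages, which are used immediately, do not count as storage.

For $T=\tau K$, we measure optimality and consensus together by
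$$\operatorname{Err}(T)=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\Bigl[\|\nabla f(x_i(t))\|^2+L^2\|x_i(t)-\bar X(t)\|^2\Bigr].$$
By smoothness, $\frac1T\sum_t\mathbb E\|\nabla f(\bar X(t))\|^2\le2\operatorname{Err}(T)$. Thus $\operatorname{Err}(T)$ controls both quantities bounded in [1].

## III. Algorithm Description

SOLO groups nearby agents into clusters. Each cluster acts as one agent with several stored vectors, and the clusters run exact diffusion [12], [13] with Chebyshev gossip [8].

Several ingredients have precedents. Small local steps followed by a large outer step are used in [3], [14]. Clustering has been used to speed up averaging [16], and optimizer state is divided among workers in [19]. The cyclic Chebyshev method [15] keeps two consecutive iterates on the two sides of a bipartite graph. Here the memory must be shared on an arbitrary graph, with constant overhead and no loss in spectral gap, and every stored vector must remain a good model.

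**Lemma 1.** Let $3\le M\le N$. The agents can be partitioned into *clusters*, and each cluster $\mathcal C$ into *cells* $\mathcal C_1,\dots,\mathcal C_M$, so that:

1. each cell is spanned by a rooted subtree of the graph of depth at most $M-1$;
2. the $M$ roots of each cluster are the vertices of a subtree, called its *core*.

*Proof.* Take as cores a maximal family of vertex-disjoint subtrees with $M$ vertices. By maximality, each component of the remaining graph has at most $M-1$ vertices. By connectivity, it has an edge to a core vertex. Attach a spanning tree of the component to that vertex through this edge. ∎

The partition is computed once and depends only on the graph. Let $\Pi$ be the orthogonal projection that averages within clusters, and set
$$Q=\Pi W\Pi,\qquad \kappa=\Bigl(\max_i\sum_j|w_{ij}|\Bigr)^{-1}\le1 .$$
Then $Q$ is symmetric and $Q\mathbf 1=\mathbf 1$. Since $\Pi$ is a contraction that preserves $\mathbf 1^\perp$, the spectrum of $Q$ on $\mathbf 1^\perp$ lies in $[-1,1-\delta]$.

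We give names to the $M$ vectors held by the roots of a cluster and call them *slots*. When two adjacent roots swap vectors, the names move with the vectors. All clusters use the same names, so a slot defines an array that is constant on clusters. One slot, $\mathsf s$, is reserved as scratch space.

Fix positive integers $m$ and $h\le\tau m$.

**Lemma 2.** Let $\mathsf y,\mathsf z$ be distinct slots, both different from $\mathsf s$ in (b) and (c). Updates of the form (1) can execute each of the following instructions in all clusters simultaneously. Only $\mathsf y$ changes in (a), and only the slots $\mathsf y,\mathsf s$ change in (b) and (c).

- **(a)** $\mathsf y\leftarrow\theta\mathsf y+\theta'\mathsf z$, in $M$ rounds.
- **(b)** $\mathrm{LOCAL}(\mathsf y,\mathsf z,\gamma)$: $\ \mathsf y\leftarrow\mathsf y+\phi(h)\Pi-\mathsf z$, in at most $M(M^2/2+5M+m)$ rounds. Here $\phi_i(j)$ is the result of $j$ local gradient steps on $f_i$ with stepsize $\gamma$, started at $\mathsf z_i$.
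- **(c)** $\mathrm{GOSSIP}(\mathsf y,\mathsf z,\theta)$ with $\theta\ge0$: $\ \mathsf y\leftarrow\mathsf y+\theta\kappa\,\mathsf z(Q-I)$, in at most $M^2(M^2/2+5M+1)$ rounds.

*Proof.* A swap takes one round. At every stage below, clusters that finish early wait for the others.

For (a), swap along the core until the two slots are adjacent, and then combine them in one round. For three distinct slots and $\theta\ge0$, we execute $\mathsf y\leftarrow\mathsf y+\theta(\mathsf z-\mathsf z')$ as two instructions of type (a):
$$\mathsf y\leftarrow\frac{\mathsf y+\theta\mathsf z}{1+\theta},\qquad \mathsf y\leftarrow(1+\theta)\mathsf y-\theta\mathsf z'.\tag{2}$$
Any placement of the slots can be reached in at most $M^2/2$ swaps: move the desired slot to a leaf of the core, disregard that leaf, and repeat.

For (c), perform the following *visit* for each pair $(p,p')\in\{1,\dots,M\}^2$.

1. Set $\mathsf s\leftarrow\mathsf z$. Place $\mathsf s$ at root $p$ and, if $p'\ne p$, place $\mathsf z$ at root $p'$.
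2. Copy these roots' vectors down their cells. Every agent $i$ with cell index $p$ or $p'$ now holds $\mathsf z_i$.
3. The agents with cell index $p'$ transmit. Each agent $i$ with cell index $p$ replaces its vector by
$$\psi_i=\mathsf z_i+\kappa\sum_{j\text{ with cell index }p'}w_{ij}(\mathsf z_j-\mathsf z_i).\tag{3}$$
The sum includes neighbors in other clusters.
4. Level by level from the bottom, each agent of $\mathcal C_p$ replaces its vector by the mean of $\psi$ over its subtree. This mean is a convex combination of its own vector and those of its children. At the end, $\mathsf s$ is the mean over $\mathcal C_p$.
5. Set $\mathsf y\leftarrow\mathsf y+\theta\frac{\#\mathcal C_p}{\#\mathcal C}(\mathsf s-\mathsf z)$, using (2).

A visit takes at most $M^2/2+5M+1$ rounds. The total increment of $\mathsf y$ in cluster $\mathcal C$ is
$$\frac{\theta\kappa}{\#\mathcal C}\sum_{i\in\mathcal C}\sum_jw_{ij}(\mathsf z_j-\mathsf z_i).$$
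As an array, this is $\theta\kappa\,\mathsf z(W-I)\Pi=\theta\kappa\,\mathsf z(Q-I)$, because $\mathsf z=\mathsf z\Pi$.

For (b), make only the $M$ visits with $p'=p$, take $\theta=1$, and replace step 3 by $h$ local updates. These fit into $m$ rounds and give $\psi_i=\phi_i(h)$. ∎

Next we build the mixing routine. Let $\mathrm T_j$ be the Chebyshev polynomials, and define
$$\mu=\frac{2+\delta}{2-\delta},\qquad P_j(\lambda)=\frac{\mathrm T_j\bigl(\frac{2\lambda+\delta}{2-\delta}\bigr)}{\mathrm T_j(\mu)} .$$
Put $\omega_0=1$, $\omega_j=1+\mathrm T_{j-1}(\mu)/\mathrm T_{j+1}(\mu)\in[1,2]$ for $j\ge1$, and $\theta_j=2\omega_j/(2+\delta)\le2$. With $P_{-1}=1$, the Chebyshev recurrence reads
$$P_{j+1}=P_j+(\omega_j-1)(P_j-P_{j-1})+\theta_j(\lambda-1)P_j .$$

The routine $\mathrm{MIX}(\mathsf y)$ uses a work slot $\mathsf v$. It sets $\mathsf v\leftarrow\mathsf y$. Then, for $j=0,\dots,m-1$, it executes
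$$\mathsf v\leftarrow\mathsf y+\kappa(\omega_j-1)(\mathsf y-\mathsf v),\qquad \mathrm{GOSSIP}(\mathsf v,\mathsf y,\theta_j),\qquad \mathsf v\leftarrow\mathsf y+(\mathsf v-\mathsf y)/\kappa,$$
and exchanges the names $\mathsf y$ and $\mathsf v$. After $j$ passes, $\mathsf y$ equals its initial value times $P_j(Q)$.

**Algorithm 1 (SOLO).**

*Parameters:* $0<\alpha\le1/(8L)$, an integer $m\ge4/\sqrt\delta$, and an integer $1\le h\le\tau m$. Set
$$q=2\exp(-m\sqrt\delta)\le\tfrac1{16},\qquad \eta_e=\frac{q}{(e+1)^2}.$$

*Initialization:* Apply Lemma 1 with $M=6$, and name the slots $\mathsf a,\mathsf b,\mathsf r,\mathsf u,\mathsf v,\mathsf s$. Average $X(0)$ within each cluster by one pass up and one pass down the tree formed by its core and cells.

*For each epoch $e=0,1,2,\dots$:*

1. $\mathrm{LOCAL}(\mathsf b,\mathsf a,\eta_e\alpha/h)$.
2. $\mathsf r\leftarrow\mathsf r+(\mathsf b-\mathsf a)$.
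3. $\mathrm{MIX}(\mathsf r)$, then $\mathrm{MIX}(\mathsf u)$.
4. $\mathsf u\leftarrow\mathsf u+(\mathsf r-\mathsf u)/\eta_e$.
5. $\mathsf r\leftarrow\mathsf u$; $\ \mathsf r\leftarrow\mathsf r+\eta_{e+1}(\mathsf u-\mathsf a)$; $\ \mathsf r\leftarrow\mathsf r+\frac{\eta_{e+1}}{\eta_e}(\mathsf a-\mathsf b)$.
6. Copy $\mathsf u$ into $\mathsf a,\mathsf b,\mathsf v,\mathsf s$. Then copy every root's vector down its cell.

Assignments involving two slots are single instructions of type (a), and those involving three use (2). We count the initialization as part of epoch 0. By Lemma 2, an epoch takes at most $3558m+402$ rounds. We pad each epoch to exactly $R=4000m$ rounds. All idle iterations are counted in $\operatorname{Err}(T)$.

## IV. Convergence Analysis

Section IV-A derives the recursion followed by the clusters. Section IV-B bounds the consensus error, and Section IV-C proves the main theorem. Section IV-D discusses the role of the weights. Throughout, $\beta=\alpha L\le1/8$ and $\hat\sigma=\sigma/\sqrt h$.

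### A. Matrix Form of SOLO

Each $P_j(Q)$ fixes $\mathbf 1$ and has norm one. Since $\mu\ge1+\delta$ and $\delta\le 1$,
$$\mu+\sqrt{\mu^2-1}\ge1+\sqrt\delta+\delta\ge\exp(\sqrt\delta).$$
Hence $\mathrm T_m(\mu)\ge1/q$, and $P:=P_m(Q)$ has norm at most $q$ on $\mathbf 1^\perp$.

Average the $h$ gradients that each agent uses in epoch $e$, and let $g(e)$ be the resulting array multiplied by $\Pi$. Define $a(0)=X(0)\Pi$, $c(0)=0$, and
$$\begin{aligned}z(e)&=a(e)+c(e)-\alpha g(e),\\ a(e+1)&=z(e)P,\\ c(e+1)&=a(e+1)-a(e)+\alpha g(e).\end{aligned}\tag{4}$$

We claim that, before line 1 of epoch $e$, we have $\mathsf r=a(e)+\eta_ec(e)$ and all other slots equal $a(e)$. This holds for $e=0$. If it holds for $e$, then:

- line 1 gives $\mathsf b=a(e)-\eta_e\alpha g(e)$;
- line 2 gives $\mathsf r=a(e)+\eta_e(z(e)-a(e))$;
- line 3 multiplies $\mathsf r$ and $\mathsf u$ by $P$, so line 4 gives $\mathsf u=z(e)P=a(e+1)$;
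- lines 5 and 6 give the claim for $e+1$.

Thus the correction $c(e)$ exists only as a scaled difference between the models of two nearby agents. Taking means in (4) gives $\bar c(e)=0$ and
$$\bar a(e+1)=\bar z(e)=\bar a(e)-\alpha\bar g(e).\tag{5}$$

To control the local updates, put $Y_e=|\nabla F(a(e))|+\hat\sigma$ and $D_e=\max_{j\le h}|\phi(j)-a(e)|$. All second moments are finite because the gradients grow at most linearly. The noise terms are martingale differences, so $D_e\le\eta_e\alpha(Y_e+LD_e)$. Therefore
$$D_e\le2\eta_e\alpha Y_e.\tag{6}$$

Write $g(e)=(\nabla F(a(e))+d(e)+\nu(e))\Pi$, where $\nu(e)$ is the averaged noise and
$$d(e)=\frac1h\sum_{j<h}\bigl(\nabla F(\phi(j))-\nabla F(a(e))\bigr).$$
By (6) and Assumption 4,
$$|d(e)|\le2\beta\eta_eY_e,\qquad|\nu(e)|\le\hat\sigma,\qquad|\bar\nu(e)|\le\frac{\hat\sigma}{\sqrt N},\qquad|g(e)|\le2Y_e.\tag{7}$$
Moreover, $\nu(e)$ has mean zero given the history before epoch $e$.

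### B. Consensus Analysis

The recursion (4) describes only the ends of epochs. The next lemma covers every intermediate state. Let
$$\Omega_e=|a(e)^\perp|+|a(e+1)^\perp|+q|z(e)^\perp|+\alpha|\bar g(e)|+\alpha\eta_eY_e+H\cdot1_{\{e=0\}} .$$

**Lemma 3.** Every state $X(t)$ in epoch $e$ satisfies $|X(t)-\bar a(e)|\lesssim\Omega_e$.

*Proof.* See Appendix A. ∎

Fix a number of epochs $E\ge1$, and set
$$A=\|a^\perp\|_{E+1},\qquad\Gamma=\|\bar g\|_E,\qquad S=G+\hat\sigma\sqrt E+\frac{LH}{q\beta}.$$

**Lemma 4.** We have
$$LA+\|d\|_E\le10q\beta(S+\beta\Gamma),\qquad L\|\Omega\|_E\le15q\beta S+2\beta\Gamma .$$

*Proof.* See Appendix B. ∎

### C. Optimality Analysis

Let $\Phi=\|\nabla f(\bar a)\|_E$, $\Theta=LA+\|d\|_E$ and $V=\hat\sigma\sqrt{E/N}$. Since $\Pi$ preserves means,
$$\|\bar g-\bar\nu-\nabla f(\bar a)\|_E\le\Theta,\qquad\text{and so}\qquad\Gamma\le\Phi+\Theta+V.\tag{8}$$
Lemma 4 and $10q\le1$ give $\Theta\le10q\beta S+\beta^2(\Phi+\Theta+V)$. Since $\beta^2\le1/64$,
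$$\Theta\le11q\beta S+\Phi/63+2\beta^2V.\tag{9}$$

By smoothness and (5),
$$f(\bar a(e+1))\le f(\bar a(e))-\alpha\langle\nabla f(\bar a(e)),\bar g(e)\rangle+\tfrac{\alpha\beta}2\|\bar g(e)\|^2 .$$
Take expectations and sum over $e<E$. The noise drops out of the inner product. The Cauchy–Schwarz inequality and (8) then give
$$\Phi^2\le\frac\Delta\alpha+\Phi\Theta+\frac\beta2\Gamma^2\le\frac\Delta\alpha+\frac7{16}\Phi^2+\frac{19}{16}\Theta^2+2\beta V^2 .$$
After substituting the square of (9), the coefficient of $\Phi^2$ on the right is at most $\frac7{16}+\frac{19}{16}\cdot\frac3{63^2}<\frac12$. Hence
$$\Phi^2\lesssim\Delta/\alpha+q^2\beta^2S^2+\beta V^2 .$$
By (9), (8) and Lemma 4, the same bound holds in turn for $\Theta^2$, $\beta^2\Gamma^2$ and $L^2\|\Omega\|_E^2$. Expanding $S$ and $V$, we obtain
$$\Phi^2+L^2\|\Omega\|_E^2\lesssim\frac\Delta\alpha+L^2H^2+q^2\beta^2G^2+\Bigl(\frac\beta N+q^2\beta^2\Bigr)\frac{\sigma^2E}h.\tag{10}$$

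**Theorem 1.** Suppose Assumptions 1–3 hold and gradients are exact. Run SOLO with $\alpha=1/(8L)$, $m=\lceil4/\sqrt\delta\rceil$ and any $1\le h\le\tau m$. Then, for all $\tau,K\ge1$ and $T=\tau K$,
$$\operatorname{Err}(T)\lesssim\frac{L\Delta+G^2+L^2H^2}{\sqrt\delta\,K}.$$
In particular, $\nabla f(x_i(t))\to0$ and $x_i(t)-x_j(t)\to0$ for all agents $i,j$.

If the agents start from a common point, the choice $m=\bigl\lceil\bigl(4+\frac12\ln(1+\frac{G^2}{L\Delta})\bigr)/\sqrt\delta\bigr\rceil$ gives
$$\operatorname{Err}(T)\lesssim\frac{L\Delta}{\sqrt\delta\,K}\,\ln\Bigl(2+\frac{G^2}{L\Delta}\Bigr).$$

*Proof.* See Appendix C. ∎

**Remark 1.** The outer stepsize $\alpha$ is constant, but the local stepsizes decay. Some decay is unavoidable in (1). Take $f_1(x)=x$, $f_2(x)=-x$ and all other $f_i=0$. An iteration without communication changes $x_1-x_3$ by $-\gamma_1(t)$. Summable consensus errors therefore force these stepsizes to be square summable.

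**Remark 2.** The weight $1/\eta_e$ grows quadratically with $e$, which matters in finite precision. When $h=1$, we have $d(e)=0$, and one may take $\eta_e\equiv1$. The proof of the bound on $\Phi^2+L^2A^2$ is unchanged, except that the drift terms vanish. The rate then holds at the points $a(e)$ where gradients are evaluated. If $W$ is also nonnegative, all weights are bounded by an absolute constant.

### D. The Importance of Agent-Dependent Weights

The impossibility result [9, Corollary 6] concerns identical agents that repeat one fixed update. The weights of SOLO vary over time and give the agents different roles. This freedom removes the memory overhead of a whole class of methods.

A *uniform linear method with $p$ vectors* is a predetermined sequence of steps on arrays $Y^1,\dots,Y^p$. Each step overwrites one array by a linear combination, with scalar coefficients, of these arrays and one array of the form $Y^jW$ or $\nabla F(Y^j)$.

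**Proposition 1.** Let $N\ge p+2$, and apply Lemma 1 with $M=p+2$. Run a uniform linear method with $W$ replaced by $Q$ and each $f_i$ replaced by the mean objective of its cluster. Suppose its initial arrays are given in $p$ slots. Then updates of the form (1) reproduce this run exactly, using $O(p^4)$ rounds per step.

*Proof.* Two slots remain, namely $\mathsf s$ and an accumulator. Form each linear combination in the accumulator by Lemma 2, and copy it to its destination. Instruction (c) supplies $Y^jQ$. Instruction (b) with $h=m=1$ supplies $\nabla F(Y^j)\Pi$, which is the gradient array of the cluster objectives. ∎

Averaging within clusters preserves $f$, smoothness and strong convexity, and $Q$ has spectral gap at least $\delta$. Guarantees stated in these terms, such as the accelerated linear rate of [18], therefore carry over to the vectors held in the slots.

## V. Convergence Analysis with Stochastic Gradients

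With stochastic gradients, each sample is used in one local update and then discarded. No mini-batch accumulator is needed.

**Theorem 2.** Under Assumptions 1–4, SOLO satisfies
$$\operatorname{Err}(T)\lesssim\frac mK\Bigl(\frac\Delta\alpha+L^2H^2+q^2\alpha^2L^2G^2\Bigr)+\frac{\alpha L\sigma^2}{Nh}+\frac{q^2\alpha^2L^2\sigma^2}h.\tag{11}$$
In particular, suppose the agents start from a common point. Let $\Lambda=\ln(N+G^2/(L\Delta))$, and choose
$$m=\Bigl\lceil\frac{4+\Lambda/2}{\sqrt\delta}\Bigr\rceil,\qquad h=\tau m,\qquad\alpha=\min\Bigl\{\frac1{8L},\ m\sqrt{\frac{N\tau\Delta}{L\sigma^2K}}\Bigr\}.$$
Then
$$\operatorname{Err}(T)\lesssim\sqrt{\frac{L\Delta\sigma^2}{N\tau K}}+\frac{L\Delta\,\Lambda}{\sqrt\delta\,K}.\tag{12}$$

*Proof.* See Appendix C. ∎

The noise terms in Theorems 3 and 4 of [1] do not decrease with $N$. The bound for LED [2] has linear speedup, but contains an additional term of order $K^{-2/3}$, which is absent from (12).

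## VI. Comparisons with Existing Works

**Table I.** Coefficient of $L\Delta/K$ with exact gradients, and resources per agent.

| Algorithm | Coefficient | Vectors sent per round | Vectors stored |
|---|---|---|---|
| MILE [1] | $\tau^4\delta^{-3/2}$ or larger | 1 | 2 |
| K-GT [3] | $\delta^{-2}$ | 2 | at least 2 |
| LED [2], LPDVR [4] | $\delta^{-1}$ | 1 | at least 2 |
| DeTAG [5] | $\delta^{-1/2}$ times a logarithm | 2 | at least 2 |
| MG-DSGD [6] | $\delta^{-1/2}$ times a logarithm | 1 | 1\* |
| DeFacto [5] | diameter | 1 | 1\* |
| **SOLO** | $\delta^{-1/2}$ | **1** | **1** |

\*These methods store more as published, but can be arranged to use one vector when gradients are exact. Their guarantees then concern the iterates after averaging.

### A. Consensus Guarantee in Nonconvex Settings

The analysis in [1] requires $\alpha\le1/(\sqrt{5B_2}L)$, where its constant $B_2$ satisfies $B_2\gtrsim\tau^{10}/\delta^3$ for $\tau\ge2$. This gives the first row of Table I. A sharper analysis of MILE cannot reach Theorem 1.

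**Proposition 2.** Let $W$ be the ring with weights $1/3$ on an even number $N\ge6$ of agents. Consider MILE with a weight parameter $\xi\in(0,2/(\tau+3))$ and a constant stepsize $\alpha$. Suppose its time-averaged consensus error is $O(1/T)$ for all initial values and all problems satisfying Assumptions 1 and 2. Then
$$\alpha\le\frac{3\delta}{\tau^2L}.$$
Moreover, for every $K$ there is a problem with a common initial point and $G^2\le2L\Delta$ on which MILE has
$$\operatorname{Err}(T)\gtrsim L\Delta\min\Bigl\{1,\frac\tau{\delta K}\Bigr\}.$$

*Proof.* See Appendix D. ∎

### B. Efficient Communication

Lu and De Sa [5, Theorem 1] consider zero-respecting algorithms with unrestricted memory, any communication protocol, and $\tau$ gradient queries per agent and round. For every $D\le N-1$, they give a problem on a graph of diameter $D$ where reaching $\mathbb E\|\nabla f\|\le\varepsilon$ takes
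$$\Omega\Bigl(\frac{L\Delta\sigma^2}{N\tau\varepsilon^4}+\frac{L\Delta D}{\varepsilon^2}\Bigr)$$
rounds. For $D=N-1$ the graph is a path, whose standard weights have $\delta$ of order $D^{-2}$. Hence the term $L\Delta/(\sqrt\delta K)$ in Theorem 1 is optimal in the worst case over networks, and (12) is optimal up to the factor $\Lambda$.

### C. Efficient Memory

An agent must store its model, so one vector is the minimum. Inserting Chebyshev gossip into a corrected method such as LED also gives the coefficient $\delta^{-1/2}$, but keeps the correction vector. The two other one-vector entries of Table I lose unbounded factors. The logarithm in MG-DSGD grows as the target error decreases. The diameter is of order $\log N$ on bounded-degree expanders, where $\delta$ is constant.

## VII. Conclusion

Local gradient descent with suitable weights achieves consensus and stationarity at the optimal rate, under arbitrary heterogeneity, with one stored vector per agent. The construction needs a static network, a one-time clustering and knowledge of the spectral gap. Its absolute constants are large and have not been optimized. The results concern complexity, and we make no claim about practical performance.

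## Appendix A: Proof of Lemma 3

Fix $e$. Call a family of vectors $(y_i)$, indexed by some of the agents, *close* if
$$\frac1N\sum_i\mathbb E\|y_i-\bar a(e)\|^2\lesssim\Omega_e^2 .$$
Each of the following operations preserves closeness, at the cost of an absolute factor.

1. **Restricting and combining.** We may restrict a family or move its vectors between agents. We may also take unions, or affine combinations with bounded coefficients, of boundedly many families.

2. **Multiplying a full array by $\Pi$ or $P_j(Q)$.** These symmetric matrices fix $\mathbf 1$ and have norm one.

3. **Passing to subtree means.** By convexity, the squared distance from a subtree mean to $\bar a(e)$ is at most the sum of the squared distances over that subtree. Each agent lies in at most 12 subtrees, including during the initialization.

4. **Passing from $\mathsf z$ to $\psi$ in (3).** The matrix $[\kappa|w_{ij}|]$ is symmetric with row sums at most one. Hence
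$$\sum_i\|\psi_i-\mathsf z_i\|^2\le\sum_{i,j}\kappa|w_{ij}|\,\|\mathsf z_j-\mathsf z_i\|^2\le4\sum_i\|\mathsf z_i-\bar a(e)\|^2 .$$

By (5) and (6), the arrays $a(e)$, $a(e+1)$ and $\phi(j)$ are close. So is $X(0)$ when $e=0$. By (4), (5) and (7),
$$\eta_e|z(e)-a(e)|\le\Omega_e,\qquad\eta_e|c(e)|\le\eta_e|z(e)-a(e)|+2\alpha\eta_eY_e\le3\Omega_e .$$
Thus $\mathsf r$ is close before and after line 2. Each Chebyshev iterate in line 3 comes from a close array by one application of operation 2. It is therefore close with a constant independent of $j$.

A partial sum in LOCAL or GOSSIP equals the initial value of $\mathsf y$ plus at most 36 terms $\theta(Y'\Pi-\mathsf z)$. Here $\theta\le2$, and $Y'$ equals $\psi$ on the cells of one index and $\mathsf z$ elsewhere. These partial sums are close. So are the values held inside cells during a visit, and the cell means held by $\mathsf s$, counted once per cluster.

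The only instructions with possibly large coefficients are those with weights $1/\kappa$ and $1/\eta_e$. Each changes its slot in a single step, and the result is a Chebyshev iterate or $a(e+1)$. All remaining slot values, including the intermediate value in (2), follow from the families above by boundedly many applications of operation 1.

Finally, consider any time $t$ in the epoch. During the initialization, agents hold initial vectors, their subtree means or their cluster means. Just before line 1, every agent holds its column of $a(e)$ or of $a(e)+\eta_ec(e)$.

After that, non-root agents with the same cell index and depth are updated simultaneously. Each of these at most 30 groups holds part of one close family. Each root holds a value that some slot takes during the current instruction or visit, and at a given time boundedly many close families contain all these values. Hence $X(t)$ is a union of boundedly many close families. ∎

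## Appendix B: Proof of Lemma 4

Put
$$Z=\|z^\perp\|_E+H/q,\qquad Y=\Bigl(\sum_{e<E}\eta_e^2Y_e^2\Bigr)^{1/2},\qquad U=S+\beta\Gamma .$$
Since $|a(0)^\perp|\le H$ and $|a(e+1)^\perp|\le q|z(e)^\perp|$, we have $A\le qZ$. By (7), $\|d\|_E\le2\beta Y$.

By (5), smoothness and the Cauchy–Schwarz inequality,
$$Y_e\le S+L|a(e)^\perp|+\beta\sqrt e\,\Gamma\qquad(e<E).$$
We have $\sum_e\eta_e^2\le4q^2$ and $\sum_ee\eta_e^2\le q^2$. Minkowski's inequality gives
$$Y\le q(2S+LA+\beta\Gamma).\tag{13}$$

By (4), $z(0)=a(0)-\alpha g(0)$, and for $e\ge1$,
$$z(e)=2a(e)-a(e-1)-\alpha\bigl(g(e)-g(e-1)\bigr).$$
Smoothness gives $|\nabla F(a(0))|\le G+L|a(0)^\perp|$ and, for $e\ge1$,
$$|\nabla F(a(e))-\nabla F(a(e-1))|\le L|a(e)^\perp|+L|a(e-1)^\perp|+\beta|\bar g(e-1)| .$$
Together with (7), these imply
$$\|z^\perp\|_E\le3A+\alpha\bigl(G+2LA+\beta\Gamma+4\beta Y+2\hat\sigma\sqrt E\bigr).$$
Add $H/q$ and multiply by $L$. Using (13) and $4\beta q\le1/32$, we get
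$$LZ\le3LA+\beta(2S+2LA+\beta\Gamma+4\beta Y)\le4LA+3\beta U .$$

Since $4A\le Z/4$, it follows that $LZ\le4\beta U$. Hence $LA\le4q\beta U\le U/32$, and (13) gives $Y\le3qU$. Therefore
$$LA+\|d\|_E\le4q\beta U+6q\beta U=10q\beta U .$$
Finally,
$$L\|\Omega\|_E\le2LA+qLZ+\beta\Gamma+\beta Y\le15q\beta U+\beta\Gamma\le15q\beta S+2\beta\Gamma .\qquad∎$$

## Appendix C: Proofs of Theorems 1 and 2

Let $t$ belong to epoch $e$. We have $|X(t)^\perp|\le|X(t)-\bar a(e)|$ and
$$\|\nabla f(x_i(t))\|\le\|\nabla f(\bar a(e))\|+L\|x_i(t)-\bar a(e)\| .$$
By Lemma 3, the error at time $t$, averaged over agents, is $\lesssim|\nabla f(\bar a(e))|^2+L^2\Omega_e^2$.

The first $K$ rounds meet $E=\lceil K/R\rceil$ epochs. Each accounts for a fraction at most $\min\{1,R/K\}\le2/E$ of the iterations. Hence
$$\operatorname{Err}(T)\lesssim\frac{\Phi^2+L^2\|\Omega\|_E^2}{E}.$$
Since $1/E\le4000m/K$, inequality (10) gives (11).

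For Theorem 1, set $\sigma=0$ and $\alpha=1/(8L)$ in (11). The first choice of $m$ gives the first bound. That schedule does not depend on $K$, so $T\operatorname{Err}(T)$ stays bounded and the summands tend to zero. The second choice of $m$ ensures $q^2G^2\le L\Delta$, which gives the second bound.

For (12), the choice of $m$ ensures $q^2\le1/N$ and $q^2G^2\le L\Delta$. With $H=0$ and $h=\tau m$, inequality (11) becomes
$$\operatorname{Err}(T)\lesssim\frac{m\Delta}{\alpha K}+\frac{\alpha L\sigma^2}{N\tau m}.$$
Substituting $\alpha$ and using $m\lesssim\Lambda/\sqrt\delta$ proves (12). ∎

## Appendix D: Proof of Proposition 2

MILE starts from an arbitrary $X(-1)$, sets $X(0)=X(-1)-\alpha\nabla F(X(-1))$, and iterates
$$X(t+1)=\bigl(2X(t)-X(t-1)-\alpha\nabla F(X(t))+\alpha\nabla F(X(t-1))\bigr)W(t).$$
Here $W(t)=(1-\xi)I+\xi W$ if $\tau$ divides $t$, and $W(t)=I$ otherwise. These matrices are invertible because $\xi<1/2$. On our ring, $\delta\le1/3$.

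Let $n=1$ and $\ell=\min\{L,1/(2\alpha)\}$. Define $f$ by
$$f'(x)=\begin{cases}-\ell x,&|x|\le1,\\ \ell(x-2\operatorname{sign}x),&|x|>1.\end{cases}$$
Let $\mathcal O=\{x\in\mathbb R^N:x_{i+N/2}=-x_i\}$, with indices modulo $N$. Take $f_i(x)=f(x)+b_ix$ with $b\in\mathcal O$.

The vector $b$ cancels from the recursion and enters only through $X(0)$. Varying $X(-1)$ and $b$ in $\mathcal O$ therefore produces every initial pair in $\mathcal O^2$. Since $f'$ is odd and $\alpha\ell\le1/2$, each step $(X(t),X(t-1))\mapsto(X(t+1),X(t))$ is a bi-Lipschitz bijection of $\mathcal O^2$. The mean is zero on $\mathcal O$, so the assumed consensus bound forces every orbit to converge to the origin.

Near the origin, the map over one period is linear. The space $\mathcal O$ contains the $\lambda_2$-eigenvector $(\cos(2\pi i/N))_i$. On the corresponding invariant plane, the period map has determinant
$$(1-\xi\delta)(1+\alpha\ell)^\tau .$$
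Suppose this exceeds one. Then the points whose linear orbits tend to zero form a proper subspace of $\mathcal O^2$. Every convergent orbit must enter that subspace after some number of periods. The initial pairs of such orbits lie in countably many bi-Lipschitz images of the subspace, so they form a null set. This is a contradiction.

Hence $(1+\alpha\ell)^\tau\le1/(1-\xi\delta)$. Since $\xi\delta\le1/4$,
$$\tau\alpha\ell\le\tfrac43\xi\delta\le\tfrac13 .$$
This forces $\ell=L$, and then $\alpha\le3\delta/(\tau^2L)$.

For the second claim, give all agents the same function and set $X(-1)=0$. MILE then reduces to gradient descent with stepsize $\alpha$. Let the derivative equal $-\zeta$ up to the point $(T+1)\alpha\zeta$ and increase with slope $L$ afterwards, where $\zeta>0$ satisfies
$$\zeta^2=\frac{\Delta}{\alpha(T+1)+1/(2L)}\le2L\Delta .$$
Then $f(0)-f^*=\Delta$, and all iterates up to time $T$ have gradient $-\zeta$. Since $\alpha(T+1)\le6\delta K/(\tau L)$,
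$$\operatorname{Err}(T)=\zeta^2\gtrsim L\Delta\min\{1,\tau/(\delta K)\}.\qquad∎$$
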